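# A Threshold for Speculative Diffusion Sampling with Mismatched Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling for diffusion models requires the draft and the target to inject noise with the same covariance. We study how far this requirement can be relaxed. The target is a $K$-step Euler chain with constant step size, bounded drift, and an arbitrary state-dependent covariance within squared Frobenius distance $\lambda$ of the draft's identity covariance. For any $\lambda>0$, reproducing the trajectory takes $\Omega(K)$ target evaluations in the worst case. For the final sample there is instead a threshold, which we locate up to a universal factor. If $\lambda\le 1/2$, then for a fixed drift bound and total variation accuracy, $O(\log K)$ parallel calls and $K^{o(1)}$ evaluations in total suffice, in any dimension. If $\lambda$ exceeds a universal constant $C$ and the dimension is at least $4\lambda$, every algorithm needs $\Omega(K^{1-C/\lambda})$ evaluations on some target with zero drift and diagonal covariance. If also $\lambda\ge C\log(2KB)$, an algorithm with batch size $B$ cannot save even one of the $K$ calls in the worst case.

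## 1. Motivation

Denoising diffusion models generate a sample by running a long Markov chain whose transitions are computed by a neural network (Ho et al., 2020). Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) shortens such computations by letting a cheap draft propose several states, which the target checks in one parallel call. De Bortoli et al. (2025) adapted it to diffusion models through a reflection coupling of two Gaussians with a common covariance.

This leaves out models whose network also predicts a variance for each coordinate (Nichol & Dhariwal, 2021). In their Appendix E, De Bortoli et al. ask whether the two noise levels could differ, and observe that two Gaussians with different variances can rarely be coupled in high dimension. That observation concerns one step of one kind of algorithm. A user needs only the last state, and one might hope that later noise erases the effect of a wrong variance.

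We show that this hope is justified below a threshold and fails above it. Suppose that the variance of each of the $d$ coordinates is known up to a factor $1\pm\varepsilon$. Then the threshold is at $\varepsilon\asymp d^{-1/2}$. Our results, proved in the supplementary material, are as follows.

- For bounded drift and $\varepsilon^2d\le1/2$, we approximate the final sample to any fixed accuracy with $O(\log K)$ calls and $\exp(O((\log\log K)^2))$ evaluations (Theorem 3.4). The covariance needs no continuity in space or time. Any method that reproduces the trajectory needs $\Omega(K)$ evaluations on the same class (Proposition 2.1).
- For $\varepsilon^2d\ge C$, we prove a worst-case lower bound of order $K^{1-C/(\varepsilon^2d)}$ on the evaluations of any approximate sampler (Theorem 4.2). The dimension does not grow with $K$. The hard target has no drift, and uses its variances to carry out a fault-tolerant computation.
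- For $\varepsilon^2d\ge C\log(2KB)$, we prove that sequential sampling minimizes the worst-case number of calls among algorithms with batch size $B$ (Theorem 4.3).

## 2. Speculative Sampling with Mismatched Noise

### 2.1. Target model, draft model and cost

Let $\gamma=1/K$. The target chain on $\mathbb R^d$ starts from $Y_0\sim\mathcal N(0,\mathrm{Id})$ and has transitions
$$q(y_{k+1}\mid y_k)=\mathcal N\big(y_{k+1};\,y_k+\gamma b_k(y_k),\,\gamma\Sigma_k(y_k)\big),\qquad 0\le k<K .$$
The draft has $b_k=0$ and $\Sigma_k=\mathrm{Id}$. We consider two classes of measurable targets.

- $\mathcal Q(\lambda,M)$ contains those with $\|b_k(y)\|\le M$ and $\|\Sigma_k(y)-\mathrm{Id}\|_F^2\le\lambda$ everywhere.
- $\mathcal D(\varepsilon)$, for $0<\varepsilon\le1/2$, contains those with $b_k=0$ and $\Sigma_k(y)$ diagonal with entries in $[1-\varepsilon,1+\varepsilon]$.

Thus $\mathcal D(\varepsilon)\subset\mathcal Q(\varepsilon^2d,0)$, and on $\mathcal D(\varepsilon)$ the draft has exactly the right mean.

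An *evaluation* returns $(b_k(y),\Sigma_k(y))$ for a chosen pair $(k,y)$. A *call* is a batch of evaluations chosen before any of them is answered. An algorithm knows the class and may use unlimited computation and randomness. In particular, it may build any draft it likes from earlier answers. It is *$\eta$-accurate* on a class if, for every target in the class, its output is within total variation distance $\eta$ of $Y_K$.

From now on we work with $X_k=\sqrt K\,Y_k$ and regard the coefficients as functions of $X_k$. An increment then has law $\mathcal N(\mu_k(X_k),\Sigma_k(X_k))$, where $\|\mu_k\|^2\le\delta^2:=M^2/K$.

### 2.2. Verifying the Trajectory Is Expensive

Speculative samplers usually produce the entire chain. With mismatched noise this has linear cost, whatever coupling is used.

**Proposition 2.1 (Cost of the trajectory).** *Let $d\ge1$, and let $K$ be large enough in terms of $\varepsilon$. An algorithm that samples $X_{0:K}$ within total variation $1/4$ for every target in $\mathcal D(\varepsilon)$ makes more than $\varepsilon K/32$ evaluations in expectation on some target.*

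We therefore verify a distant state directly, without committing to a path that leads to it.

## 3. Speculative Sampling below the Threshold

### 3.1. Expanding the likelihood ratio

Assume $\lambda\le1/2$, and consider a window of $n\le K$ steps with $n\delta^2\le10^{-4}$. Shift time and space so that the window starts at time $0$ from $X_0=0$. In this section, expectations refer to the draft, under which $X_j=Z_1+\dots+Z_j$ for independent standard Gaussian vectors $Z_i$.

Let $h_j$ be the density of the target law of $X_j$ with respect to its draft law. The effect at time $j$ of using the target only at step $k<j$ is
$$G_{k,j}=\frac{\mathcal N\big(X_j-X_k;\ \mu_k(X_k),\ \Sigma_k(X_k)+(j-k-1)\mathrm{Id}\big)}{\mathcal N\big(X_j-X_k;\ 0,\ (j-k)\mathrm{Id}\big)}-1 .$$
Computing it takes one evaluation. For a sequence of functions $f=(f_0,\dots,f_n)$, define
$$(Tf)_j(X_j)=\sum_{k<j}\mathbb E\big[f_k(X_k)\,G_{k,j}\mid X_j\big],\qquad \|f\|_*^2=\sum_{j=0}^n\frac{\mathbb E[f_j(X_j)^2]}{j+1}.$$

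**Proposition 3.1 (Contraction).** *Under the assumptions above, $\|h\|_*<\infty$ and $h=\mathbf 1+Th$. Moreover,*
$$\mathbb E[G_{k,j}^2\mid X_k]\le(j-k)^{-2},\qquad \|Tf\|_*\le0.93\,\|f\|_* .$$

Summing the first bound over $k$ would cost a factor $\log n$. The second bound removes this factor by using orthogonality between Hermite degrees. It implies that $h=\sum_{r\ge0}T^r\mathbf 1$, with a rate of convergence independent of $n$ and $d$.

### 3.2. Randomized Verification

The norm $\|\cdot\|_*$ controls $h_j$ only on average over $j$, so we propose a jump of random length. Draw $\tau$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$, and then draw $X_\tau\sim\mathcal N(0,\tau\,\mathrm{Id})$.

Let $H=\sum_{i=1}^{K+1}1/i$. To verify the proposal to order $R$, draw independent gaps $\Delta_1,\dots,\Delta_R\in\{1,\dots,K+1\}$ with $\mathbb P(\Delta_i=l)=1/(Hl)$. Set $k_0=\tau$ and $k_i=k_{i-1}-\Delta_i$. As long as $k_i\ge0$, sample backwards along the draft bridge:
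$$X_{k_i}\sim\mathcal N\Big(\frac{k_i}{k_{i-1}}X_{k_{i-1}},\ \frac{k_i\Delta_i}{k_{i-1}}\mathrm{Id}\Big).$$
The resulting weight is
$$W=1+\sum_{\substack{1\le r\le R\\ k_r\ge0}}\ \prod_{i=1}^r H\Delta_i\,G_{k_i,k_{i-1}}.\tag{1}$$
It uses at most $R$ evaluations, at locations that do not depend on the target. Let $\overline W$ be the average of $S$ copies of $W$ that are independent given $(\tau,X_\tau)$.

**Lemma 3.2 (Control of the weights).** *We have $\mathbb E[h_\tau(X_\tau)^2]\le441H$ and*
$$\mathbb E\big|\overline W-h_\tau(X_\tau)\big|\le21\sqrt H\,(0.93)^R+(2H)^R/\sqrt S .$$

The weights may be negative or very large. The following standard device handles both cases.

**Lemma 3.3 (Clipped rejection).** *Let $h$ be a probability density with respect to a law $\pi$, and let $0<\zeta\le1/6$. Suppose that $U\sim\pi$, $\mathbb E|W-h(U)|\le2\zeta$ and $\mathbb E[h(U)^2]\le A\zeta$. Draw $\lceil2A/\zeta\rceil$ independent copies of $(U,W)$ and accept each with probability $\min(W_+,A)/A$. Return the first accepted $U$, or the first $U$ if none is accepted. The output is within total variation $4\zeta$ of $h\pi$.*

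Replace $M$ by $\max(M,1)$, and set
$$n_0=\Big\lfloor\frac{K}{10^4M^2}\Big\rfloor,\qquad N=4\cdot10^4M^2+\log_2K+1,\qquad\zeta=\frac{\eta}{4N},$$
$$A=\frac{441H}{\zeta},\qquad R=\Big\lceil\frac{\log(21\sqrt H/\zeta)}{\log(1/0.93)}\Big\rceil,\qquad S=\Big\lceil\frac{(2H)^{2R}}{\zeta^2}\Big\rceil .$$
If $n_0=0$, we run the target sequentially. Otherwise we use Algorithm 1.

> **Algorithm 1: Speculative Sampling with Randomized Verification**
>
> Sample $X_0\sim\mathcal N(0,K\,\mathrm{Id})$ and set $t=0$. While $t<K$:
>
> 1. Open a window of $n=\min(n_0,K-t)$ steps at $(t,X_t)$.
> 2. Draw $\lceil2A/\zeta\rceil$ proposals from the draft, each with $S$ backward bridges.
> 3. **(Par.)** Evaluate the target at all bridge points in one call, and compute each $\overline W$ from (1).
> 4. Select a proposal as in Lemma 3.3, and advance the time and state accordingly.
>
> Return $X_K/\sqrt K$.

**Theorem 3.4 (Complexity below the threshold).** *Let $K\ge16$ and $0<\eta\le1/2$. In every dimension, this sampler is $\eta$-accurate on $\mathcal Q(1/2,M)$. For a universal constant $C$, it makes at most $C(M^2+\log K)$ calls and at most*
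$$\Big(\frac{M^2+\log K}{\eta}\Big)^{C\log\log K}$$
*evaluations in total.*

## 4. Theoretical analysis above the threshold

We first show that variances can store information. We then use this memory to bound the number of evaluations (Section 4.2) and the number of calls (Section 4.3).

### 4.1. Storing a bit in the noise

A driftless walk spends slightly more time where its variance is small. Each coordinate acquires a bias of order $\varepsilon$, which can be read from $d$ coordinates once $\varepsilon^2d$ is large.

A *write* occupies a prescribed interval of steps $t,\dots,t+s-1$. It has frequency $\omega=1/(4\sqrt s)$ and its own phases $\theta_1,\dots,\theta_d$. The phases are uniform on $[0,2\pi)$, and independent of each other and of everything before the write. During the write,
$$\Sigma_k=\operatorname{diag}\big(1-\varepsilon u_k\cos(\omega X_{k,i}+\theta_i)\big)_{i\le d},\tag{2}$$
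where the *control* $u_k\in[-1,1]$ may depend on the history up to time $k$. Distinct writes occupy disjoint intervals, and $\Sigma_k=\mathrm{Id}$ at all other steps. The drift is zero.

The *register* of a write is the function
$$m(x)=\frac1d\sum_{i=1}^d\cos(\omega x_i+\theta_i).$$
A write is *faulty* if all its controls equal the same $u\in\{-1,1\}$, and yet $u\,m(X_k)<\varepsilon/500$ for some $k$ with $t+s\le k\le\min(t+16s,K)$.

**Lemma 4.1 (Memory).** *Let $\varepsilon\le10^{-3}$. Conditionally on the history before its phases are drawn, a write is faulty with probability at most*
$$\beta=4\exp(-10^{-6}\varepsilon^2d).$$
*This holds for every length $s$ and every schedule of later writes.*

A bit therefore survives fifteen times as long as it took to write, even while the same coordinates are being used for other writes.

### 4.2. Lower bound on the number of evaluations

**Theorem 4.2 (Nearly linear cost).** *There is a universal constant $C$ with the following property. Let $\lambda=\varepsilon^2d\ge C$ and $K\ge1$. Every algorithm that is $1/4$-accurate on $\mathcal D(\varepsilon)$ makes at least*
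$$10^{-3}\,K^{1-C/\lambda}$$
*evaluations in expectation on some target in $\mathcal D(\varepsilon)$. The covariance functions of this target can be taken to be infinitely differentiable.*

The hard chain computes the parity of many hidden bits and leaves the answer in $X_K$. Since $d$ is fixed, the fault bound $\beta$ does not improve as $K$ grows. We correct the faults by majority votes at a hierarchy of time scales.

Together, Theorems 3.4 and 4.2 show that the exponent of $K$ in the cost of $\mathcal D(\varepsilon)$ is zero for $\varepsilon^2d\le1/2$ and tends to one as $\varepsilon^2d\to\infty$.

### 4.3. Lower bound on the number of calls

**Theorem 4.3 (No call can be saved).** *There is a universal constant $C$ with the following property. Let $K,B\ge1$ and $\varepsilon^2d\ge C\log(2KB)$. Consider any algorithm that makes at most $K-1$ calls, each with at most $B$ evaluations. For some target in $\mathcal D(\varepsilon)$, its output is at total variation distance at least $0.99$ from $Y_K$.*

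The exponential dependence of the batch size on $\varepsilon^2d$ is tight up to the constant in the exponent. On $\mathcal D(\varepsilon)$, the one-step likelihood ratio has second moment at most $(1-\varepsilon^2)^{-d/2}\le e^{\varepsilon^2d}$. In one call, evaluate the target at the current state and at all one-step proposals. Select a proposal by Lemma 3.3 with $\zeta=\eta/(4K)$, and then take one exact step from it. For $\eta\le1/2$, this is $\eta$-accurate with $\lceil K/2\rceil$ calls of size $O(e^{\varepsilon^2d}K^2/\eta^2)$.

## 5. Related works

**Speculative sampling.** Our starting point is Appendix E of De Bortoli et al. (2025). Hu et al. (2025) and Anari et al. (2025) prove parallel speed-ups for drafts built from the target. Soen et al. (2026) verify blocks of steps, and Bullo et al. (2026) use trees of drafts. These diffusion samplers use a common covariance for draft and target. They also produce the trajectory, so Proposition 2.1 would apply to their direct extensions to our setting.

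**Lower bounds.** Xun & Price (2026) and Kou & Wang (2026) give lower bounds on queries and on parallel rounds for sampling from approximate scores, in terms of the dimension. Our hard targets have a known drift, and Theorem 4.2 holds in fixed dimension. The last step in the proof of Theorem 4.3 is the usual hidden-chain argument for parallel algorithms, as in Nemirovski (1994). The new step is to embed that chain in small changes of variance.

**Simulation of diffusions.** The expansion in Section 3 is a discrete parametrix series. Bally & Kohatsu-Higa (2015) and Henry-Labordère et al. (2017) randomize related expansions to obtain unbiased estimators under regularity assumptions. Blanchet & Zhang (2020) give exact samplers for smooth coefficients; see also Blanchet et al. (2026). Chen et al. (2026) use rejection sampling with clipped random weights. The closest sampler to ours is in Appendix F.2 of arXiv:2612.27482, which combines a truncated expansion with rejection to simulate a bounded measurable drift with Brownian noise. A drift perturbation gives an integrable kernel, whereas a covariance perturbation gives the borderline kernel $1/(j-k)$.

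**Rough coefficients and noisy computation.** Proposition 3.1 is a discrete Gaussian analogue of the $L^2$ perturbation argument of Cordes (1956) for elliptic equations with measurable coefficients. Outside the perturbative regime, such coefficients can destroy uniqueness of the diffusion (Nadirashvili, 1997). The error correction in Theorem 4.2 follows von Neumann (1956), and hierarchical protection of a computation against noise appears in Gács (2001).

## 6. Discussion

The need for a common covariance depends on what is being sampled. For trajectories, any fixed mismatch forces linear cost. For the final sample, the cost changes from subpolynomial to nearly linear within a constant-factor range of $\lambda$.

The results have limitations. The sampler is approximate, its cost grows with the drift bound, and we analyze only a constant noise schedule. Its constants are large, and we make no claim about practical speed. The lower bounds are worst-case statements, and their targets oscillate on the spatial scale of a single step. They also use different variances in different coordinates, so they do not settle the case of a large isotropic mismatch. The exact location of the threshold remains open.

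## References

- Anari, N., Baronio, C., Chen, CJ, Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- Bally, V. and Kohatsu-Higa, A. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.*, 2015.
- Blanchet, J., Jin, J., and Liu, H. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.
- Blanchet, J. and Zhang, F. Exact simulation for multivariate Itô diffusions. *Adv. Appl. Probab.*, 2020.
- Bullo, M., Liu, Y., Güner, Ö. S., Mukherjee, A., and Gündüz, D. Accelerating diffusion sampling via speculative draft trees. arXiv:2609.17691, 2026.
- Chen, C., et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Chen, F., Chewi, S., Rakhlin, A., and Zhang, M. S. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
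- Cordes, H. O. Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen. *Math. Ann.*, 1956.
- De Bortoli, V., Galashov, A., Gretton, A., and Doucet, A. Accelerated diffusion models via speculative sampling. *ICML*, 2025.
- Gács, P. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 2001.
- Henry-Labordère, P., Tan, X., and Touzi, N. Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.*, 2017.
- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Hu, H., Das, A., Sadigh, D., and Anari, N. Diffusion models are secretly exchangeable: Parallelizing DDPMs via autospeculation. *ICML*, 2025.
- Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.
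- Nadirashvili, N. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Sc. Norm. Super. Pisa*, 1997.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Nichol, A. and Dhariwal, P. Improved denoising diffusion probabilistic models. *ICML*, 2021.
- *Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482, 2026.
- Soen, A., Husain, H., De Bortoli, V., and Doucet, A. Accelerating speculative diffusions via block verification. arXiv:2606.13426, 2026.
- von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Organization of the Supplementary Material

Appendix A proves the results of Sections 2 and 3, and Appendix B proves those of Section 4.

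We call $\xi$ *$v$-sub-Gaussian* if $\mathbb E e^{a\xi}\le e^{a^2v/2}$ for all real $a$. We use two standard facts. An average of $d$ independent centered variables in $[-1,1]$ is $(1/d)$-sub-Gaussian. A centered $\kappa$-Lipschitz function of a standard Gaussian vector is $\kappa^2$-sub-Gaussian.

## A. Proofs for Sections 2 and 3

### A.1. Proof of Proposition 2.1

Draw independent uniform signs $z_0,\dots,z_{K-1}$. At step $k$, give the first coordinate variance $1-\varepsilon z_k$ and the others variance $1$. Consider
$$V=\frac1K\sum_{k<K}z_k\cos(X_{k+1,1}-X_{k,1}).$$
Under the target, the summands are independent and bounded, with mean $e^{-1/2}\sinh(\varepsilon/2)\ge\varepsilon/4$. Hence $\mathbb P(V\ge3\varepsilon/16)\to1$ as $K\to\infty$.

Suppose that the algorithm makes at most $\varepsilon K/32$ evaluations in expectation on every target, and compute $V$ from its output. With probability at least $3/4$, the evaluated steps contribute at most $\varepsilon/8$. Given the answers and the algorithm's randomness, the remaining signs are independent and uniform. Their contribution is therefore centered, with variance at most $1/K$. Thus $\mathbb P(V\ge3\varepsilon/16)\le1/4+o(1)$, which contradicts accuracy $1/4$. ∎

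### A.2. A Hermite inequality

Let $U,V$ be independent standard Gaussian vectors, let $p\in[0,1]$, and put $\Gamma=\sqrt{1-p}\,U+\sqrt p\,V$. Let $\mathcal H_{a,b}$ be the span of the products of Hermite polynomials of total degree $a$ in $U$ and $b$ in $V$. Suppose that $\xi\in\bigoplus_{b\in I}\mathcal H_{\ell-b,b}$ for some $I\subset\{0,\dots,\ell\}$. We claim that $\mathbb E[\xi\mid\Gamma]$ has Hermite degree $\ell$ and that
$$\|\mathbb E[\xi\mid\Gamma]\|_2^2\le\mathbb P(\mathrm{Bin}(\ell,p)\in I)\,\|\xi\|_2^2.\tag{3}$$

The first claim holds because rotations preserve Hermite degree. For the second, let $F(\Gamma)$ have degree $\ell$ and norm one, and let $F_b$ be its component in $\mathcal H_{\ell-b,b}$. Form $\Gamma'$ by replacing $V$ with a copy that has correlation $t$ with $V$. Mehler's formula gives
$$\sum_bt^b\|F_b\|_2^2=\mathbb E[F(\Gamma)F(\Gamma')]=(1-p+pt)^\ell .$$
Hence $\|F_b\|_2^2=\mathbb P(\mathrm{Bin}(\ell,p)=b)$. Applying Cauchy–Schwarz to $\mathbb E[\xi F(\Gamma)]$ and maximizing over $F$ gives (3).

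**Lemma A.1 (Second-order perturbations).** *Under the draft, let $\xi_k$ be a square-integrable function of $(X_k,Z_{k+1})$ with $\mathbb E[\xi_k\mid X_k]=0$ and $\mathbb E[\xi_kZ_{k+1}\mid X_k]=0$. Put $F_j=\sum_{k<j}\mathbb E[\xi_k\mid X_j]$. Then*
$$\sum_{j=0}^n\frac{\|F_j\|_2^2}{j+1}\le2\sum_{k=0}^{n-1}\frac{\|\xi_k\|_2^2}{k+1}.$$

*Proof.* Independence of the increments gives $F_{k+1}=\mathbb E[F_k+\xi_k\mid X_{k+1}]$. By assumption, $\xi_k$ contains only terms of degree at least two in $Z_{k+1}$. The conditional expectations preserve total Hermite degree, so it suffices to treat a single total degree $\ell\ge2$.

Set $p_k=1/(k+1)$ and $\rho_k=(1-p_k)^{\ell/2}$. We first show that
$$\mathbb P(\mathrm{Bin}(\ell,p_k)\ge2)\le2(1-\rho_k)^2.\tag{4}$$
This is clear for $k=0$. For $k\ge1$, put $v=1-\rho_k$. Then $\ell p_k/(1-p_k)\ge-2\log\rho_k\ge2v+v^2$, so the left side of (4) equals
$$1-\rho_k^2\Big(1+\frac{\ell p_k}{1-p_k}\Big)\le1-(1-v)^2(1+v)^2\le2v^2 .$$

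Apply (3) with $U=X_k/\sqrt k$, $V=Z_{k+1}$ and $p=p_k$, taking $U$ to be an unused Gaussian when $k=0$. We use $I=\{0\}$ for $F_k$ and $I=\{2,\dots,\ell\}$ for $\xi_k$. Together with (4), this gives
$$\|F_{k+1}\|_2\le\rho_k\|F_k\|_2+(1-\rho_k)\sqrt2\,\|\xi_k\|_2 .$$
By convexity, $\|F_{k+1}\|_2^2\le\rho_k\|F_k\|_2^2+2(1-\rho_k)\|\xi_k\|_2^2$.

Let $c_k=p_k/(1-\rho_k)$. The function $p\mapsto1-(1-p)^{\ell/2}$ is concave and vanishes at zero, so $c_{k+1}\le c_k$. Multiplying the last inequality by $c_k$ yields
$$c_{k+1}\|F_{k+1}\|_2^2\le c_k\|F_k\|_2^2-p_k\|F_k\|_2^2+2p_k\|\xi_k\|_2^2 .$$
Sum over $k<n$, and use $F_0=0$ and $c_n\ge p_n$. ∎

### A.3. Proof of Proposition 3.1

Write $\mu=\mu_k(X_k)$ and $E=\Sigma_k(X_k)-\mathrm{Id}$, and let
$$g_k=\frac{\mathcal N(Z_{k+1};\mu,\mathrm{Id}+E)}{\mathcal N(Z_{k+1};0,\mathrm{Id})}-1 .$$
A Gaussian integral gives
$$1+\mathbb E[g_k^2\mid X_k]=\det(\mathrm{Id}-E^2)^{-1/2}\exp\big(\mu^\top(\mathrm{Id}-E)^{-1}\mu\big)\le\sqrt2\,e^{4\delta^2}\le1.42 .$$
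Here we used $\det(\mathrm{Id}-E^2)\ge1-\|E\|_F^2\ge1/2$ and $\|E\|_{\mathrm{op}}\le2^{-1/2}$.

Since $\mathbb E[g_k\mid X_k]=0$ and $\mathbb E[g_kZ_{k+1}\mid X_k]=\mu$, we can write $g_k=\mu^\top Z_{k+1}+\tilde g_k$. The term $\tilde g_k$ has only Hermite degrees at least two in $Z_{k+1}$, and $\mathbb E[\tilde g_k^2\mid X_k]\le0.42$.

*The bound on $G_{k,j}$.* Convolution of Gaussians shows that $G_{k,j}=\mathbb E[g_k\mid X_k,X_j]$. By (3) with $I=\{0\}$, conditioning on $X_j-X_k$ multiplies the squared norm of a degree-$\ell$ function of $Z_{k+1}$ by at most $(j-k)^{-\ell}$. Therefore
$$\mathbb E[G_{k,j}^2\mid X_k]\le\frac{\delta^2}{j-k}+\frac{0.42}{(j-k)^2}\le\frac1{(j-k)^2}.$$

*The equation for $h$.* The likelihood ratio of the path is $\Lambda_j=\prod_{k<j}(1+g_k)$, and $h_j(X_j)=\mathbb E[\Lambda_j\mid X_j]$. Since $\mathbb E\Lambda_j^2\le1.42^j$, we have $\|h\|_*<\infty$. Now $\Lambda_j=1+\sum_{k<j}\Lambda_kg_k$. Conditioning the $k$th summand on $(X_k,Z_{k+1},\dots,Z_j)$ replaces $\Lambda_k$ by $h_k(X_k)$. Conditioning next on $(X_k,X_j)$, and then on $X_j$, gives $h=\mathbf 1+Th$.

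*The norm of $T$.* We have $(Tf)_j(X_j)=\sum_{k<j}\mathbb E[f_k(X_k)g_k\mid X_j]$. By Lemma A.1, the part coming from $\tilde g_k$ has norm at most $\sqrt{0.84}\,\|f\|_*$.

The variables $f_k(X_k)\mu_k(X_k)^\top Z_{k+1}$ are martingale differences. The remaining part thus has squared norm at most
$$\sum_{j=0}^n\frac{\delta^2}{j+1}\sum_{k<j}\mathbb E[f_k(X_k)^2]\le n\delta^2\|f\|_*^2\le10^{-4}\|f\|_*^2 .$$
Finally, $\sqrt{0.84}+0.01<0.93$. ∎

### A.4. Proof of Lemma 3.2

The time $\tau$ takes at least $(n+1)/2$ values, so $\mathbb E[f_\tau(X_\tau)^2]\le2\|f\|_*^2$ for every $f$. Also, $\|\mathbf 1\|_*^2\le H$. Put $h^R=\sum_{r\le R}T^r\mathbf 1$. Since $\sqrt2/0.07<21$, Proposition 3.1 gives
$$\|h_\tau(X_\tau)\|_2\le21\sqrt H,\qquad\|(h-h^R)_\tau(X_\tau)\|_2\le21\sqrt H\,(0.93)^R .$$

Given $\tau$ and the gaps, the sampled states have the joint law of the draft walk at the sampled times. Integrate the squared factors of the $r$th product in (1) one at a time, beginning with the latest increment. Each contributes at most $H^2$, by Proposition 3.1. Hence $\|W\|_2\le\sum_{r=0}^RH^r\le(2H)^R$.

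The factor $H\Delta_i$ is the reciprocal of the probability of the gap $\Delta_i$, and the reversed walk is Markov. By induction on $r$, the $r$th term of (1) therefore has conditional mean $(T^r\mathbf 1)_\tau(X_\tau)$ given $(\tau,X_\tau)$. It follows that $\|\overline W-h^R_\tau(X_\tau)\|_2\le(2H)^R/\sqrt S$. The triangle inequality completes the proof. ∎

### A.5. Proof of Lemma 3.3

Let $\tilde h(U)=\mathbb E[\min(W_+,A)\mid U]$. Clipping is $1$-Lipschitz and $(h-A)_+\le h^2/A$, so $\|\tilde h-h\|_{L^1(\pi)}\le3\zeta$. In particular, $z=\int\tilde h\,\mathrm d\pi$ satisfies $|z-1|\le3\zeta$.

An accepted proposal has density $\tilde h/z$. Its total variation distance from $h$ is at most $\frac12(|z-1|+3\zeta)\le3\zeta$. Each proposal is accepted with probability $z/A\ge1/(2A)$, so all are rejected with probability at most $e^{-1/\zeta}\le\zeta$. ∎

### A.6. Proof of Theorem 3.4

If $n_0=0$, then $K\le N$ and sequential sampling meets both bounds. Assume $n_0\ge1$.

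While at least $n_0$ steps remain, each window advances by at least $n_0/2\ge K/(4\cdot10^4M^2)$ steps. After that, each window at least halves the number of remaining steps. So there are at most $N$ windows, and each uses one call.

Consider the ideal procedure that draws $\tau$ uniformly in each window and then runs the target for $\tau$ steps. By the Markov property, it ends with the exact law of $X_K$. In each window, its pair $(\tau,X_\tau)$ has density $h_\tau(X_\tau)$ with respect to our proposal. Lemma 3.2 and the choice of $A,R,S$ verify the hypotheses of Lemma 3.3, from any starting time and state. We can thus couple the two procedures with failure probability at most $4\zeta$ per window, and at most $4\zeta N=\eta$ overall.

The number of evaluations is at most $N\lceil2A/\zeta\rceil SR$. We have $H=O(N)$, $R=O(\log(N/\eta))$ and $\log(2H)=O(\log\log K)$. Hence this number is $(N/\eta)^{O(\log\log K)}$. ∎

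## B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

Let $\mathcal F_k$ be the history up to time $k$, including the phases of all writes that start by time $k$. If a write starts at time $t$, let $\mathcal F_t^-$ be the history just before its phases are drawn. It includes $X_t$. Write $\sigma_{k,i}^2$ for the diagonal entries of $\Sigma_k$.

**Step 1: evolution of a Fourier statistic.** Let $|\alpha|\le1/2$, and let $\phi\in\mathbb R^d$ be $\mathcal F_{t'}$-measurable. For $k\ge t'$, put $v_k=d^{-1}\sum_i\cos(\alpha X_{k,i}+\phi_i)$ and $a=e^{-\alpha^2/2}$. The Gaussian characteristic function gives
$$v_{k+1}=av_k+D_k+\xi_{k+1},\qquad D_k=\frac ad\sum_i\cos(\alpha X_{k,i}+\phi_i)\Big(e^{\alpha^2(1-\sigma_{k,i}^2)/2}-1\Big),\tag{5}$$
where $\xi_{k+1}=v_{k+1}-\mathbb E[v_{k+1}\mid\mathcal F_k]$.

As a function of the standard Gaussian that drives step $k$, $v_{k+1}$ is $|\alpha|\sqrt{2/d}$-Lipschitz. So $\xi_{k+1}$ is conditionally $(2\alpha^2/d)$-sub-Gaussian. By convexity of the exponential,
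$$|D_k|\le a\big(e^{\varepsilon\alpha^2/2}-1\big)\le\varepsilon(1-a).$$

Call the statistic *fresh at $t'$* if, given $\mathcal F_{t'}^-$, the $\phi_i$ are independent and uniform modulo $2\pi$. In that case $v_{t'}$ is conditionally $(1/d)$-sub-Gaussian. Iterating (5) gives, for every $k\ge t'$,
$$|v_k|\le\varepsilon+|\Xi_k|,\qquad\Xi_k=a^{k-t'}v_{t'}+\sum_{l=t'}^{k-1}a^{k-1-l}\xi_{l+1}.\tag{6}$$
Given $\mathcal F_{t'}^-$, the variable $\Xi_k$ is $(4/d)$-sub-Gaussian. Indeed, $1+2\alpha^2/(1-e^{-\alpha^2})\le4$ for $0<|\alpha|\le1/2$, and the $\xi_l$ vanish when $\alpha=0$.

**Step 2: signal and interference.** Apply (5) to the register $m_k=m(X_k)$ of the write under study. Put $x=\omega^2/2=1/(32s)$, so that $a=e^{-x}$.

Consider a step $l\in[t,t+16s)$ at which a write with frequency $\nu$ and phases $\vartheta$ is active. We use $|e^y-1-y|\le y^2$ for $|y|\le1$, and the product formula for cosines, to get
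$$D_l=\frac{ax\varepsilon u_l}{2}\,(v_l^++v_l^-)+r_l,\qquad|r_l|\le x\varepsilon^2 .$$
Here $v^\pm$ is the statistic with frequency $\omega\pm\nu$ and phases $\theta\pm\vartheta$. Note that $|\omega\pm\nu|\le1/2$. There are three cases.

- During the write under study, $v_l^-=1$ and $v^+$ is fresh at $t$.
- During a later write, both statistics are fresh at the start of that later write.
- If no write is active, $D_l=0$.

Let $\overline\Xi$ be $1/(32s)$ times the sum of the variables $|\Xi_l|$ from (6), over all the fresh terms just listed. There are at most $32s$ of them. For $t+s\le k\le\min(t+16s,K)$, iterating (5) gives
$$m_k=\frac{x\varepsilon}{2}\sum_{l=t}^{t+s-1}a^{k-l}u_l+a^{k-t}\Psi_k+e_k,\tag{7}$$
where
$$\Psi_k=m_t+\sum_{l=t}^{k-1}a^{-(l+1-t)}\xi_{l+1},\qquad|e_k|\le\varepsilon^2+\frac\varepsilon2\,\overline\Xi .$$

**Step 3: concentration.** All probabilities below are conditional on $\mathcal F_t^-$. By Jensen's inequality, $\mathbb Ee^{y\overline\Xi}\le2e^{2y^2/d}$ for $y\ge0$. Hence
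$$\mathbb P(\overline\Xi>\varepsilon)\le2e^{-\varepsilon^2d/8}.$$
The process $\Psi_k$ is a martingale. Since $a^{-32s}=e$ and $16s\,\omega^2=1$, its last value is sub-Gaussian with parameter $(1+2e)/d\le7/d$. Doob's maximal inequality applied to $e^{\pm y\Psi_k}$ gives
$$\mathbb P\big(\max_k|\Psi_k|>\varepsilon/200\big)\le2e^{-\varepsilon^2d/560000}.$$
These two probabilities sum to at most $\beta$.

Outside these two events, suppose that all controls of the write equal $u\in\{-1,1\}$. Then (7) and $\varepsilon\le10^{-3}$ give
$$u\,m_k\ge\frac{e^{-1/2}}{64}\,\varepsilon-\frac{\varepsilon}{200}-\frac32\varepsilon^2\ge\frac{\varepsilon}{500}$$
for all the required $k$. So the write is not faulty. ∎

### B.2. Proof of Theorem 4.2

Replacing $\varepsilon$ by $\varepsilon/500$ shrinks the class and changes only the constant $C$. We may therefore assume $\varepsilon\le10^{-3}$. Let $L$ be the largest power of two with $243L^2\beta\le1$. For $C$ large enough, $L\ge2$ and $\log L\ge c\lambda$ for a universal $c>0$.

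Fix a smooth odd function $\psi:\mathbb R\to[-1,1]$ that equals $1$ on $[\varepsilon/500,\infty)$. To *read* a write at step $k$ means to compute $\psi(m(X_k))$ from its register. Let $\operatorname{maj}(a,b,c)=(a+b+c-abc)/2$. This function maps $[-1,1]^3$ into $[-1,1]$, and it equals $u$ whenever two of its arguments equal $u\in\{-1,1\}$.

**Step 1: the program.** Fix powers of two $L_1,\dots,L_J\in[1,L]$, and put $s_0=1$ and $s_j=8L_js_{j-1}$. A level-$j$ program takes $L_1\cdots L_j$ signs as input. It is a sequence of consecutive writes, the last of which has length $s_j$. It *succeeds* if every control of this last write equals the product of the input signs.

A level-$0$ program is one write of length $1$, whose control is its input sign.

For $j\ge1$, split the input into $L_j$ equal parts. A *pass* consists of two stages.

1. For each part in turn, run the level-$(j-1)$ program on it, and then perform an *accumulator* write of length $s_{j-1}$. Its control is the product of two readings: that of the last write of this subprogram, and that of the previous accumulator in the pass. For the first part, the second factor is $1$.
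2. Perform writes of lengths $2s_{j-1},4s_{j-1},\dots,s_j$. The control of each is the reading of the write before it.

The level-$j$ program makes three passes on the same input. It ends with a write of length $s_j$ whose control is $\operatorname{maj}$ of the readings of the last writes of the three passes. Every write, including those in repeated subprograms, has its own independent phases.

Readings are recomputed from the current state at every step. Once the phases and the input are fixed, (2) thus defines a Markov target in $\mathcal D(\varepsilon)$ with smooth covariance functions.

**Step 2: timing.** The duration $T_j$ of a level-$j$ program is at most $13s_j$. Indeed, $T_0=1$, and by induction
$$T_j\le3(14L_js_{j-1}+2s_j)+s_j=12.25\,s_j .$$
Consider a write of length $s$ that is read. It is read only after it ends. If it is an accumulator, it is read within $15s$ steps of its start. If it is the last write of a pass, it is read within $13s$ steps. In all other cases it is read within $3s$ steps. So every reading lies in the range covered by Lemma 4.1.

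**Step 3: error correction.** We show by induction that a program fails with probability at most $4\beta$, conditionally on any history before it starts. A level-$0$ program never fails.

Say that a pass succeeds if every control of its last write equals the product of the input signs. This happens if all its subprograms succeed and none of the writes read in stages 1 and 2 is faulty. There are at most $2L_j+\log_2(8L_j)\le5L$ such writes. So a pass fails with probability at most $4L\beta+5L\beta=9L\beta$, conditionally on the history before it.

The success of a pass is determined before the next pass starts. Therefore at least two passes fail with probability at most $3(9L\beta)^2\le\beta$. If at least two succeed and none of the three last writes is faulty, the program succeeds. Its failure probability is thus at most $\beta+3\beta=4\beta$.

**Step 4: the number of input signs.** Let $J=\lceil\log K/\log L\rceil$. If $K\ge13\cdot8^J$, let $n$ be the largest power of two with $13\cdot8^Jn\le K$. Since $n\le L^J$, we can write $n=L_1\cdots L_J$ as in Step 1, and then $T_J\le13\cdot8^Jn\le K$. If $K<13\cdot8^J$, use a level-$0$ program and $n=1$. In both cases,
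$$n\ge\frac{K}{26\cdot8^J}\ge\frac1{208}K^{1-\log8/\log L}\ge\frac1{208}K^{1-C/\lambda}.$$
Schedule the program to end at time $K$, and let $m$ be the register of its last write. For every input $z$, Step 3 and Lemma 4.1 give
$$\mathbb P\Big(\operatorname{sgn}m(X_K)=\prod_iz_i\Big)\ge1-5\beta\ge0.95,\tag{8}$$
where the probability is over the phases and the chain.

**Step 5: reduction from parity.** Draw $z$ uniformly from $\{-1,1\}^n$, and reveal all the phases to the algorithm. Each function $\Sigma_k(\cdot)$ depends on at most one coordinate of $z$, because only level-$0$ writes refer to the input. An evaluation can therefore be answered by revealing a single sign.

Suppose that the algorithm makes at most $n/4$ evaluations in expectation on each of these targets. With probability at least $3/4$, it stops after fewer than $n$ evaluations. In that case $\prod_iz_i$ is uniform given everything it has seen. Its rescaled output thus satisfies the event in (8) with probability at most $5/8$.

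On the other hand, accuracy $1/4$ and (8) force this probability to be at least $0.7$. So some target requires more than $n/4\ge10^{-3}K^{1-C/\lambda}$ evaluations in expectation. ∎

### B.3. Proof of Theorem 4.3

As before, assume $\varepsilon\le10^{-3}$. Put $n=200KB$. For $1\le k\le K$ and $a\in\{1,\dots,n\}$, draw an independent uniform phase vector $\theta_{k,a}$, and define
$$m_{k,a}(x)=\frac1d\sum_{i=1}^d\cos(x_i/4+\theta_{k,a,i}),\qquad\operatorname{dec}_k(x)=\operatorname*{arg\,max}_am_{k,a}(x),$$
with ties resolved by the smallest index. Draw independent uniform labels $a_1,\dots,a_K\in\{1,\dots,n\}$, and set $a_0=1$ and $\operatorname{dec}_0\equiv1$.

Step $k$ of the target is a write of length $1$. Its phases are $\theta_{k+1,a_{k+1}}$, and its control is $u_k=\mathbf 1\{\operatorname{dec}_k(X_k)=a_k\}$.

**The target follows the labels.** Condition on the labels. By Lemma 4.1, the probability that $u_k=1$ and $m_{k+1,a_{k+1}}(X_{k+1})<\varepsilon/500$ is at most $\beta$.

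For $a\ne a_{k+1}$, the phases $\theta_{k+1,a}$ are independent of $X_{k+1}$. Hence $m_{k+1,a}(X_{k+1})\ge\varepsilon/500$ with probability at most $e^{-\varepsilon^2d/500000}\le\beta$. A union bound over $k$ and $a$ gives
$$\mathbb P\big(\operatorname{dec}_K(X_K)=a_K\big)\ge1-Kn\beta\ge1-\frac1{200},\tag{9}$$
provided $C$ is large enough.

**An algorithm learns one label per call.** Reveal all the phase vectors to the algorithm, and fix its randomness. Consider a modified run in which, during call $r$, every evaluation at a step $k\ge r$ is answered with $\Sigma_k=\mathrm{Id}$. Evaluations at steps $k<r$ are answered truthfully, which requires only $a_1,\dots,a_r$.

By induction, the locations chosen in call $r$ of this run depend on the labels only through $a_1,\dots,a_{r-1}$. An evaluation at $(k,x)$ with $k\ge r$ is answered incorrectly only if $\operatorname{dec}_k(x)=a_k$, which has probability $1/n$. So the modified run differs from the true run with probability at most $(K-1)B/n$.

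The output of the modified run is independent of $a_K$. The true rescaled output $\widehat X$ therefore satisfies
$$\mathbb P\big(\operatorname{dec}_K(\widehat X)=a_K\big)\le\frac{(K-1)B+1}{n}\le\frac1{200}.$$
Comparing with (9), the total variation error averaged over the random target is at least $0.99$. It is therefore at least $0.99$ for some target. ∎
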